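# Multi-Dimensional Scaling: Stationary Points Are Easy and Local Minima Are Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of local optimization for Kruskal's raw stress, the non-convex and non-smooth least squares objective of Multi-Dimensional Scaling and Sensor Network Localization. All pairs of the $K$ points are measured, and all have unit weight. A stationary point can be found with $O(K^2)$ arithmetic operations, and on the line this point is a local minimum. In contrast, we prove that in every dimension $n\ge2$ it is PLS-complete to find an approximate second-order stationary point, with the data and the tolerance written in binary. This holds even when the dissimilarities are Euclidean distances between distinct points. We also prove that in the plane, for general dissimilarities in $[0,1]$ with zeros allowed, it is NP-hard to get within an inverse polynomial distance of any local minimum. Neither result asks for a solution of low stress.

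**Keywords:** multi-dimensional scaling; sensor network localization; local minimum; saddle point; PLS-completeness; NP-hardness

## 1 Introduction

This paper concerns the search for locally optimal solutions of the problem

$$\min_{x_1,\ldots,x_K\in\mathbb R^n}\ \mathcal F(x)\equiv\sum_{i<j}\left(\|x_i-x_j\|-d_{ij}\right)^2, \tag{1}$$

where the dissimilarities $d_{ij}\ge0$ are given. The function $\mathcal F$ is Kruskal's raw stress [16].

Gur and Sabach [12] approach local optimality in stages. They first escape the non-differentiable points of $\mathcal F$ in order to reach a *stationary point*, that is, a differentiable point with zero gradient. They then use the Hessian to reject some of the stationary points that are saddles. We ask whether such a program can be completed in polynomial time by any method.

We call $x$ a *$\delta$-point* of a function $\phi$ if $\phi$ is smooth near $x$ and

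$$\|\nabla\phi(x)\|\le\delta,\qquad \nabla^2\phi(x)\succeq-\delta I .$$

Every local minimum point of $\mathcal F$ is a $0$-point [8, 12]. We prove the following results.

1. In Section 3, we show that a greedy procedure finds a stationary point with $O(K^2)$ arithmetic operations. This point passes the local optimality test of [12], and for $n=1$ it is a local minimum point.

2. In Section 4, we prove our main result. For every $n\ge2$, finding a $\delta$-point of $\mathcal F$ is PLS-complete, even if the $d_{ij}$ are Euclidean distances between distinct points. The data and $\delta$ are written in binary. Raising the dimension to $n\ge K^{1-\eta}$, for any fixed $\eta\in(0,1)$, does not remove the hardness.

3. In Section 5, we prove that for $n=2$ it is NP-hard to find a point within distance $K^{-c}$ of some local minimum point, where $c$ is an absolute constant. Here the dissimilarities lie in $[0,1]$, may vanish, and need not be Euclidean.

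## 2 Motivating Applications and Earlier Work

In Multi-Dimensional Scaling (MDS), one has $d_{ij}=\|o_i-o_j\|$ for high-dimensional data points $o_i$, and a solution of (1) is a low-dimensional picture of the data. Section 4 treats exactly this setting. In Sensor Network Localization, the $d_{ij}$ are noisy measurements and the sum runs over the edges of a network. Problem (1) is the case of a complete network. Both applications are usually solved by descent methods such as SMACOF [7].

Global minimization is NP-hard for closely related objectives [4, 11], and $\mathcal F$ can have non-global local minima [21]. These facts leave open the cost of finding *some* local minimum. On the positive side, all local minima are global when $n\ge K-1$ [9]. For the smooth variant of (1) that fits squared distances, all second-order points are global when the data are exact and $n$ exceeds their dimension. This was conjectured in [6], and was proved in [22] after progress in [5]. In dimensionality reduction, however, $n$ is smaller than the dimension of the data.

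We recall that PLS [14] is the class of local search problems whose costs and improving moves are computable in polynomial time. A polynomial-time algorithm for one PLS-complete problem would solve them all. Finding approximate second-order points of general smooth functions is PLS-complete [15]. For quadratic programs, it is NP-hard to decide local optimality [18] and to approximate a local minimizer [1]. We are not aware of published results of these kinds for finding local minima of (1).

The difficulty is that (1) has no weights, anchors or constraints from which to build gadgets. Moreover, a reduction must control every local minimum, including badly folded configurations. We overcome this in Section 4 by making distant data points act as anchors, and small triangles act as freely rotating spins. Section 5 follows the strategy of Ahmadi and Zhang [1], who use the Motzkin–Straus theorem with a non-integer threshold. The new step there is to realize the required degeneracy exactly within (1).

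## 3 Finding Stationary Points

We write $r_{ij}=\|x_i-x_j\|$, $u_{ij}=(x_i-x_j)/r_{ij}$ and $\Pi_{ij}=I-u_{ij}u_{ij}^T$. The function $\mathcal F$ is smooth near $x$ exactly when $r_{ij}>0$ for all pairs with $d_{ij}>0$. At such points,

$$\tfrac12\nabla_{x_i}\mathcal F=\sum_{j\ne i}\left(x_i-x_j-d_{ij}u_{ij}\right), \tag{2}$$

$$\tfrac12v^T\nabla^2\mathcal F\,v=\sum_{i<j}\Big(\|v_i-v_j\|^2-\frac{d_{ij}}{r_{ij}}\|\Pi_{ij}(v_i-v_j)\|^2\Big), \tag{3}$$

where terms with a factor $d_{ij}=0$ are read as zero. The first item below is an approximate form of [12, Theorem 4].

**Lemma 1.** *Let $n\ge2$ and let $x$ be a $\delta$-point of $\mathcal F$ with $\delta\le1$.*

*(i) For all pairs, $d_{ij}\le Kr_{ij}$.*

*(ii) If $|d'_{ij}-d_{ij}|\le\rho\min\{1,d_{ij}\}$ for all pairs, then $x$ is a $(\delta+2K^2\rho)$-point for the data $d'$.*

*Proof.* For (i), use (3) with a unit vector $v_i\perp u_{ij}$ and all other blocks equal to zero. Item (ii) follows from (2), (3) and (i). □

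On the line, a stationary point is determined by its ordering through a classical formula [10, 13]. A consistent ordering can be chosen greedily.

---

**Procedure 1** Greedy Ordering

1. Set $s_i=\sum_{j\ne i}d_{ij}$ for all $i$.
2. Pick an unplaced index $i$ with the largest $s_i$, and place it at $x_i=s_i/K$.
3. Set $s_j:=s_j-2d_{ij}$ for every unplaced $j$. If any remain, return to step 2.

---

**Theorem 1.** *Procedure 1 uses $O(K^2)$ arithmetic operations and comparisons, and returns a local minimum point of $\mathcal F$ for $n=1$. Placed on a line in $\mathbb R^n$, its output is a stationary point with $r_{ij}\ge2d_{ij}/K$ for all pairs.*

*Proof.* If $i$ is placed before $j$, then $Kx_j\le Kx_i-2d_{ij}$, since scores never increase. Hence $Kx_i=\sum_jd_{ij}\operatorname{sign}(x_i-x_j)$. Summing over $i$ gives $\sum_ix_i=0$, so (2) vanishes. For $n=1$, the function $\mathcal F$ is a convex quadratic near $x$. □

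In particular, the output satisfies the necessary condition $d_{ij}\le(K-1)r_{ij}$ of [12].

## 4 Finding Second-Order Points

In this section, we study the following problem.

> **Euclidean MDS.** Given distinct rational points $o_1,\ldots,o_K$, a dimension $n\le K$ and a rational $\delta\in(0,1]$, find a rational $\delta$-point of $\mathcal F$ for the data $d_{ij}=\|o_i-o_j\|$.

Our estimates use a size parameter $P\ge K$. We write $O^*(a)$ for a quantity of norm at most $P^Ca$, where $C$ is an absolute constant. A positive number is *small* if it is at most $P^{-C}$ for a sufficiently large absolute constant $C$.

### 4.1 From Cuts to Spins

Let $J_{ij}$ be symmetric non-negative integer weights with $J_{ii}=0$. A sign vector $\sigma$ is a *locally maximal cut* if $\sigma_i\sum_jJ_{ij}\sigma_j\le0$ for all $i$. Finding one is PLS-complete [19].

We may assume that every sum $\sum_jJ_{ij}$ is odd. Indeed, double all weights and attach to each vertex a new leaf by an edge of weight $1$. A locally maximal cut of the new graph restricts to one of the old graph. Put $\bar J=\sum_{i<j}J_{ij}$ and

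$$V(\theta)=\sum_{i<j}J_{ij}\sin\theta_i\sin\theta_j .$$

**Lemma 2.** *Let $\mu=1/(2\sqrt{\bar J})$ and $\tau\le\mu^3/4$. If $\theta$ is a $\tau$-point of $V$, then $|\sin\theta_i|\ge1/2$ for all $i$, and $\sigma_i=\operatorname{sign}(\sin\theta_i)$ is a locally maximal cut.*

*Proof.* Put $g_i=\sum_jJ_{ij}\sin\theta_j$. Then $\partial_iV=g_i\cos\theta_i$ and $\partial_i^2V=-g_i\sin\theta_i$, while $\partial_i\partial_jV=J_{ij}\cos\theta_i\cos\theta_j$ for $i\neq j$. Call $i$ *loose* if $|\cos\theta_i|\ge\mu$. A loose vertex has $|g_i|\le\tau/\mu$. Any other vertex has $|\sin\theta_i-\sigma_i|\le\mu^2$.

Two adjacent loose vertices would give a Hessian eigenvalue of at most $\tau/\mu-\mu^2<-\tau$. So a loose vertex $i$ has no loose neighbor, and $|\sum_jJ_{ij}\sigma_j|\le\tau/\mu+\bar J\mu^2<1$. This sum is an odd integer, so no vertex is loose. Finally, $\partial_i^2V\ge-\tau$ shows that the integer $\sigma_i\sum_jJ_{ij}\sigma_j$ is at most $\tau+2\bar J\mu^2<1$. □

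### 4.2 Distant Points Act as Anchors

Let $h_1,\ldots,h_n$ be positive integers with $\max h_a\le\frac32\min h_a$. Put $H=\operatorname{diag}(h_a)$ and $M=\sum_ah_a$. We identify $\mathbb R^n$ with the first $n$ coordinates of the data space, and write $c_j$ for the projection of $o_j$ onto $\mathbb R^n$.

The *core* consists of at least two distinct points $o_{M+1},\ldots,o_K$ of norm at most $2$, with $\sum_{j>M}c_j=0$. We add the $M$ distant points

$$o_t=L_te_{a(t)},\qquad L_t=\Lambda^{M+1-t},\qquad t=1,\ldots,M.$$

The sequence $a(t)$ cycles through $1,\ldots,n$, and skips $a$ once it has been used $h_a$ times. We also put $L_{M+1}=1$. The next lemma shows that these points pull each core point towards $c_j$, so that the core sees the function

$$\mathcal G(x)=\sum_{M<i<j}(r_{ij}-d_{ij})^2+\sum_{j>M}(x_j-c_j)^TH(x_j-c_j)+\Big\|\sum_{j>M}x_j\Big\|^2 .$$

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $n\ge2$, let $\gamma$ be small, and put $\Lambda=2P^{C_0M}/\gamma$. Let $x$ be a $\Lambda^{-1}$-point of $\mathcal F$. Then, after an isometry of $\mathbb R^n$, we have $u_{2K}=e_2+O^*(\gamma)$, and $(x_j)_{j>M}$ is an $O^*(\gamma)$-point of $\mathcal G$.*

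*Proof.* Translate so that $x_K=0$. We prove by induction on $t=1,\ldots,M+1$ that, after an orthogonal map,

$$\|x_s-L_se_{a(s)}\|\le\beta L_s\quad\text{and}\quad\|x_j\|\le\beta L_s\qquad\text{for all } s<t\le j, \tag{4}$$

where $\beta=2P^{C_0(t-1)}/\Lambda\le\gamma$. There is nothing to prove for $t=1$. Assume (4), and put

$$k=K-t+1,\qquad H_t=\sum_{s<t}e_{a(s)}e_{a(s)}^T,\qquad A=kI+H_t .$$

The diagonal entries of $H_t$ either differ by at most one, or all lie between $\min h_a$ and $\max h_a$. Hence $\lambda_{\max}(A)\le\frac32\lambda_{\min}(A)$. For $t>n$, these entries are at least $1$ and are within a factor $2$ of each other.

*Step 1: the effect of the earlier points.* Let $s<t\le j$. The contribution of $s$ to (2) at $j$ is $f_s(x_j,o_j)$, where

$$f_s(y,o)=y-x_s-\|o-o_s\|\frac{y-x_s}{\|y-x_s\|}.$$

The convex set $\|y\|,\|o\|\le\beta L_s$ contains $(x_j,o_j)$. On this set, the Jacobians of $f_s$ in $y$ and in $o$ are $e_{a(s)}e_{a(s)}^T+O^*(\beta)$ and $-e_{a(s)}e_{a(s)}^T+O^*(\beta)$, respectively. With $\rho=\max_{j\ge t}\|x_j\|$, we obtain

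$$\sum_{s<t}f_s(x_j,o_j)=\sum_{s<t}f_s(0,0)+H_t(x_j-c_j)+O^*(\beta(\rho+L_t)).$$

Let a tilde denote subtraction of the mean over $j\ge t$. Subtracting the mean from (2) gives

$$A\tilde x_j=\sum_{l\ge t,\ l\ne j}d_{jl}u_{jl}+H_t\tilde c_j+O^*(\beta(\rho+L_t)),\qquad j\ge t. \tag{5}$$

Since $x_K=0$, we have $\rho\le2\max\|\tilde x_j\|$. So (5) gives $\rho=O^*(L_t)$, and the error in (5) is $O^*(\beta L_t)$. The estimate of the Jacobian in $y$, together with (3), also gives

$$\sum_{t\le j<l}\frac{d_{jl}}{r_{jl}}\|\Pi_{jl}(v_j-v_l)\|^2\le\sum_{j\ge t}v_j^TAv_j+O^*(\beta)\|v\|^2 \tag{6}$$

for all $v=(v_j)_{j\ge t}$. For $t=M+1$, relations (4)–(6) give the lemma once the core is centered. We now assume $t\le M$.

*Step 2: the later points cluster together.* Put $e=e_{a(t)}$. For $j>t$, write $x_t-x_j=L_tr_ju_j$, with $\|u_j\|=1$ and $0<r_j=O^*(1)$. For $j,l>t$, we have $d_{tj}/L_t=1+O^*(\beta)$ and $d_{jl}/L_t=O^*(\beta)$. Subtracting (5) at $j$ from (5) at $t$ yields

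$$(r_jA-I)u_j=\sum_{l>t}u_l+H_te+O^*(\beta). \tag{7}$$

Apply (6) with $v_t=-v_j$ a unit vector orthogonal to $u_j$, and all other blocks zero. This gives $r_j\lambda_{\max}(A)\ge2-O^*(\beta)$, and so $r_jA-I\succeq\frac14I$.

Suppose that $r_j\ge r_l$. By (7),

$$u_j=(r_jA-I)^{-1}(r_lA-I)u_l+O^*(\beta).$$

The matrix here is diagonal, with diagonal entries in $(0,r_l/r_j]$. Taking norms gives $r_j-r_l=O^*(\beta)$, and then $u_j-u_l=O^*(\beta)$. Put $r=r_K$ and $u=u_K$. We get

$$(rA-kI)u=H_te+O^*(\beta),\qquad r\,w^TAw\ge k-O^*(\beta) \tag{8}$$

for every unit vector $w\perp u$. The first relation is (7). The second is (6) with $v_t=(k-1)w$ and $v_j=-w$ for all $j>t$.

*Step 3: the new point is correctly placed.* Suppose first that $t\le n$. Then $e=e_t$, and $H_t$ projects onto the first $t-1$ coordinates. By (8),

$$(r(k+1)-k)H_tu=O^*(\beta),\qquad (r-1)(I-H_t)u=O^*(\beta).$$

If $|r-1|\ge1/(2k+2)$, then $(I-H_t)u=O^*(\beta)$ and $r=k/(k+1)+O^*(\beta)$. A unit vector $w\perp u$ with $w=e_n+O^*(\beta)$ then contradicts (8). Hence $|r-1|<1/(2k+2)$, which gives $H_tu=O^*(\beta)$ and $r=1+O^*(\beta)$. An orthogonal map fixing $e_1,\ldots,e_{t-1}$ preserves (4) and brings $u$ to $e+O^*(\beta)$.

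Suppose now that $t>n$, and put $h=e^TH_te\ge1$. The $e$-coordinate of (8) gives $|r(k+h)-k|\ge h-O^*(\beta)$. So either $r\le\frac{k-h}{k+h}+O^*(\beta)$ or $r\ge1-O^*(\beta)$. The first case contradicts (8), because it gives

$$r\,w^TAw\le r(k+2h)\le k-\frac{2h^2}{k+h}+O^*(\beta).$$

In the second case $rA-kI\succeq\frac12I$, and (8) gives $u=e+O^*(\beta)$ and $r=1+O^*(\beta)$.

Thus $x_t-x_j=L_t(e+O^*(\beta))$ for all $j>t$. The hidden constants do not depend on $t$ or $C_0$. Since $x_K=0$, a large enough $C_0$ gives (4) for $t+1$. □

### 4.3 Triangles Act as Spins

A *standard triangle* is an equilateral triangle of side $\sqrt2$ that is centered at the origin and lies in the plane of $e_1$ and $e_2$. Let $1\le\lambda\le P$, $\ell=\sqrt2\lambda/3$ and $D=\operatorname{diag}(0,0,1,\ldots,1)$. For $w_1,w_2,w_3\in\mathbb R^n$ with zero sum, define

$$T(w)=\sum_\alpha w_\alpha^T(\lambda I+D)w_\alpha-2\ell\sum_{\alpha<\beta}\|w_\alpha-w_\beta\|.$$

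**Lemma 4.** *If $n\ge2$ and $\tau$ is small, then every $\tau$-point of $T$ is within $O^*(\tau)$ of a standard triangle.*

*Proof.* Let $W$ be the matrix with rows $w_\alpha^T$. Its columns lie in the plane $\mathbb R^3_0$ of vectors with zero sum. Let $B$ be the Laplacian matrix with edge weights $b_{\alpha\beta}=\ell/\|w_\alpha-w_\beta\|$. For $g\in\mathbb R^3_0$ and a unit vector $e$, the assumption gives

$$BW=W(\lambda I+D)+O^*(\tau), \tag{9}$$

$$\sum_{\alpha<\beta}b_{\alpha\beta}\left(1-\langle u_{\alpha\beta},e\rangle^2\right)(g_\alpha-g_\beta)^2\le(\lambda+\|De\|^2+\tau)\|g\|^2. \tag{10}$$

Row $\alpha$ of $BW$ is $\ell\sum_{\beta\ne\alpha}u_{\alpha\beta}^T$, so $W=O^*(1)$. Taking $e\perp u_{\alpha\beta}$ in (10) gives $b_{\alpha\beta}=O^*(1)$.

Let $e$ minimize $\|We\|$ over the unit vectors in the plane of $e_1$ and $e_2$. Suppose that $\tau'=\|We\|+\tau$ is small. Then (10) gives $B\preceq(\lambda+O^*(\tau'))I$, and (9) gives $WD=O^*(\tau)$. So the three points are collinear up to $O^*(\tau')$. By (9), their ordered positions along the line are $(2\ell/\lambda)(-1,0,1)+O^*(\tau')$. For $g=(1,-2,1)$ we get $g^TBg=9\lambda+O^*(\tau')$, whereas $\lambda\|g\|^2=6\lambda$. This is a contradiction.

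Therefore, the first two columns of $W$ form a basis of $\mathbb R^3_0$ whose inverse is $O^*(1)$. By (9), $B=\lambda I+O^*(\tau)$ on $\mathbb R^3_0$, and so $WD=O^*(\tau)$. It also follows that $b_{\alpha\beta}=\lambda/3+O^*(\tau)$, so all sides have length $\sqrt2+O^*(\tau)$. □

We now build the core. Label the vertices of the cut instance $2,\ldots,N-1$, and set $J_{ij}=0$ if $i$ or $j$ belongs to $\{1,N\}$. Let $-1=p_1<\cdots<p_N=1$ be the zeros of

$$\omega(t)=\frac{d^{N-2}}{dt^{N-2}}(t^2-1)^{N-1}.$$

They are symmetric about $0$. Legendre's equation gives $(t^2-1)\omega''=N(N-1)\omega$. This yields the equilibrium property of Stieltjes [20, Section 6.7]:

$$\sum_{j\ne i}\frac1{p_i-p_j}=\frac{\omega''(p_i)}{2\omega'(p_i)}=0,\qquad 1<i<N. \tag{11}$$

We choose

$$h_1=12N+3,\qquad h_2=15N,\qquad h_a=15N+1\ \ (a\ge3),\qquad\lambda=15N+3.$$

The core has $3N$ points, so $K=M+3N\le16nN$. Let $P$ be an integer that bounds $K$, $\bar J$ and all $1/|p_i-p_j|$.

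Put $f=(1,-1,0)/\sqrt2$. Choose vectors $z_{i\alpha}$, for $1\le i\le N$ and $1\le\alpha\le3$, such that

$$\langle z_{i\alpha},z_{i\beta}\rangle=\frac{\lambda^2}9\Big(\delta_{\alpha\beta}-\frac13\Big),\qquad\langle z_{i\alpha},z_{j\beta}\rangle=-\frac{(p_i-p_j)^2J_{ij}}{2\bar J}f_\alpha f_\beta\quad(i\ne j).$$

Such vectors exist. Indeed, on $(\mathbb R^3_0)^N$ this Gram matrix differs from $(\lambda^2/9)I$ by at most $2$ in norm, and it vanishes on the orthogonal complement. For a small $\epsilon$, the core points are

$$o_{i\alpha}=(p_ie_1,\ \epsilon z_{i\alpha}).$$

**Lemma 5.** *If $\epsilon$ is small, then every $O^*(\epsilon^4)$-point of $\mathcal G$ satisfies*

$$x_{i1}-x_{i2}=\sqrt2\,\epsilon\,(e_1\cos\theta_i+e_2\sin\theta_i)+O^*(\epsilon^2),\qquad1<i<N,$$

*where $\theta$ is an $O^*(\epsilon)$-point of $V$.*

*Proof. Step 1: localization.* With $j$ and $l$ ranging over the core, the gradient condition reads

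$$(3NI+H)(x_j-c_j)=\sum_{l\ne j}\big(d_{jl}u_{jl}-(c_j-c_l)\big)+O^*(\epsilon^4).$$

Let $\rho=\max\|x_j-c_j\|$. Each summand has norm at most $|d_{jl}-r_{jl}|+2\rho\le4\rho+O^*(\epsilon)$. Hence $15N\rho\le12N\rho+O^*(\epsilon)$. We may therefore write $x_{i\alpha}=p_ie_1+\epsilon y_{i\alpha}$ with $y=O^*(1)$.

*Step 2: expansion.* Consider a pair $(i\alpha,j\beta)$ with $i>j$. Put $p=p_i-p_j$, write $y_{i\alpha}-y_{j\beta}=(\xi,\eta)\in\mathbb R\times\mathbb R^{n-1}$, and put

$$\Delta=\|z_{i\alpha}-z_{j\beta}\|^2=\frac{4\lambda^2}{27}+\frac{p^2J_{ij}}{\bar J}f_\alpha f_\beta .$$

For this pair, $r^2=(p+\epsilon\xi)^2+\epsilon^2\|\eta\|^2$ and $d^2=p^2+\epsilon^2\Delta$. Taylor's formula gives

$$\frac{(r-d)^2}{\epsilon^2}=\xi^2+\epsilon\,\frac{\xi(\|\eta\|^2-\Delta)}p+\epsilon^2\,\frac{(\|\eta\|^2-\Delta)^2-4\xi^2\|\eta\|^2}{4p^2}+O^*(\epsilon^3). \tag{12}$$

The first two derivatives of the remainder in $y$ are also $O^*(\epsilon^3)$. The other terms of $\mathcal G/\epsilon^2$ do not depend on $\epsilon$. So $y$ is an $O^*(\epsilon^3)$-point of $E_0+\epsilon E_1+\epsilon^2E_2$, where $E_1$ and $E_2$ are the sums of the corresponding coefficients in (12).

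Write $y_{i\alpha}=m_i+w_{i\alpha}$ with $\sum_\alpha w_{i\alpha}=0$. We chose $H$ so that $3I+H+3(N-1)e_1e_1^T=\lambda I+D$. Therefore

$$E_0=Q_0(m)+\sum_iT(w_i)+\text{const},$$

where $Q_0$ is a quadratic form with $Q_0(m)\ge\|m\|^2$. Since $y$ is an $O^*(\epsilon)$-point of $E_0$, we get $m=O^*(\epsilon)$. By Lemma 4, each $w_i$ is within $O^*(\epsilon)$ of a standard triangle $w_i^0$. Let $\theta_i$ be the angle of $w^0_{i1}-w^0_{i2}$.

*Step 3: rotating the triangles.* Keep $m$, $w_1$ and $w_N$ fixed, and rotate every other $w_i$ by an angle $\phi_i$ in the plane of $e_1$ and $e_2$. By the chain rule, $\phi=0$ is an $O^*(\epsilon^3)$-point of the resulting function of $\phi$. The term $E_0$ does not depend on $\phi$.

Next, expand $E_1$ in $m$ and $w$, and sum over $\alpha$ and $\beta$. The part containing $\Delta$ depends only on $m$, because $\sum_\alpha f_\alpha=0$. In the cubic part, all terms that are linear in some $w_i$ vanish. The terms that are cubic in $w_i$ carry the factor $\sum_{j\ne i}1/(p_i-p_j)$, which is zero for every rotated triangle by (11).

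The remaining terms of $E_1$ that depend on $\phi$ are bilinear in $m$ and the matrices $\sum_\alpha w_{i\alpha}w_{i\alpha}^T$. These matrices are within $O^*(\epsilon)$ of the rotation invariant matrix $I-D$, and $m=O^*(\epsilon)$. Hence the first two derivatives of $\epsilon E_1$ in $\phi$ are $O^*(\epsilon^3)$.

Finally, replacing $y$ by $w^0$ changes the first two derivatives of $\epsilon^2E_2$ in $\phi$ by $O^*(\epsilon^3)$. Consider the sum of a homogeneous polynomial of degree $2$ or $4$ over the vertices of a rotating standard triangle. It has period $2\pi/3$ and frequencies in $\{0,\pm2,\pm4\}$, so it is constant. The sum of a linear polynomial is zero. It follows that all terms of $E_2$ that do not contain $J$ are constant. The terms containing $J$ are, up to a constant,

$$-\sum_{i>j}\frac{J_{ij}}{2\bar J}\sum_{\alpha,\beta}f_\alpha f_\beta\|\eta\|^2=\frac1{\bar J}\sum_{i>j}J_{ij}\sin(\theta_i+\phi_i)\sin(\theta_j+\phi_j)=\frac{V(\theta+\phi)}{\bar J}.$$

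Dividing by $\epsilon^2/\bar J$ shows that $\theta$ is an $O^*(\epsilon)$-point of $V$. □

### 4.4 PLS-Completeness

We can now prove the main result.

**Theorem 2.** *Euclidean MDS is PLS-complete for every fixed $n\ge2$. For every fixed $\eta\in(0,1)$, it is also PLS-complete on the instances with $n\ge K^{1-\eta}$.*

*Proof.* Membership is proved in Appendix A. For hardness, take the core above with $\epsilon=P^{-C}$ for a large absolute constant $C$. Add the distant points of Lemma 3 with $\gamma=\epsilon^4$, and set $\delta=1/(2\Lambda)$.

The $p_i$ are the simple roots of an integer polynomial of polynomial bit size. Their gaps are therefore at least exponentially small, and they can be computed to any polynomial number of bits in polynomial time [2]. So $P$ can be chosen with $\log P$ and $\log\Lambda$ polynomial in $n$ and the size of the cut instance. The $z_{i\alpha}$ can be computed to the same precision by a Cholesky factorization on $(\mathbb R^3_0)^N$. Round the data to rational points so finely that Lemma 1(ii) turns every $\delta$-point for the rounded data into a $\Lambda^{-1}$-point for the exact data. Polynomially many bits suffice.

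Given such a point $x$, Lemmas 3 and 5 produce an $O^*(\epsilon)$-point $\theta$ of $V$. By Lemma 2, the signs of $\sin\theta_i$ form a locally maximal cut, and $|\sin\theta_i|\ge1/2$. Since $u_{2K}=e_2+O^*(\epsilon^4)$, these signs are

$$\sigma_i=\operatorname{sign}\langle x_{i1}-x_{i2},\ x_2-x_K\rangle ,$$

where $x_2$ is the position of the second distant point. This formula is invariant under isometries, so the cut is computed directly from $x$.

For the last assertion, take $n=(16N)^{\lceil1/\eta\rceil}$. Then $K\le16nN\le n^{1+\eta}$, and so $K^{1-\eta}\le n$. □

*Remark 1.* By Lemma 1(i), every point sufficiently close to a local minimum point is a $\delta$-point, and polynomially many bits of accuracy suffice. So approximating any local minimum point to a requested number of bits is PLS-hard for Euclidean data.

*Remark 2.* The reduction uses numbers of exponential magnitude. The method of Appendix A finds a $\delta$-point in polynomial time when $1/\delta$, all $d_{ij}$ and all $1/d_{ij}$ are polynomially bounded, so this restriction cannot simply be dropped.

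## 5 Finding Local Minimum Points

A $\delta$-point can be far from every local minimum point. In this section, we show that reaching the neighborhood of a local minimum point is NP-hard. We take $n=2$, allow any dissimilarities $d_{ij}\ge0$ with rational squares, and use the notation $O^*$ with $P=K$.

### 5.1 A Degenerate Function of Angles

Let $G$ be a graph on $\{1,\ldots,N\}$ with edge set $E$ and independence number $\alpha(G)$. Let $\kappa\in\{\frac12,\frac32,\ldots,N-\frac12\}$. Deciding whether $\alpha(G)>\kappa$ is NP-hard. Our instance will have $K=5N+8$ points. For $t=(t_0,\ldots,t_N)$, define

$$q(t)=t^TQt=t_0^2-2t_0\sum_{k\ge1}t_k+\kappa\sum_{k\ge1}t_k^2+4\kappa\sum_{kl\in E}t_kt_l,$$

with $Q$ symmetric. The enlarged edge coefficient is a regularization in the spirit of Bomze [3]. Put $g(\theta)=q(t)$ with $t_k=1-\cos\theta_k$.

The Motzkin–Straus theorem [17] states that $\sum_{k\ge1}t_k^2+2\sum_{kl\in E}t_kt_l\ge(\sum_{k\ge1}t_k)^2/\alpha(G)$ for $t\ge0$. Hence, for $t\ge0$,

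$$q(t)\ge\Big(t_0-\sum_{k\ge1}t_k\Big)^2+\Big(\frac\kappa{\alpha(G)}-1\Big)\Big(\sum_{k\ge1}t_k\Big)^2. \tag{13}$$

If $\alpha(G)>\kappa$, then the indicator of a maximum independent set, together with $t_0=\alpha(G)$, gives $q(t)\le-1/2$.

**Lemma 6.** *Let $\tau$ be small.*

*(i) If $\alpha(G)<\kappa$, then every $\tau$-point of $g$ has $\|t\|=O^*(\tau^{1/4})$.*

*(ii) The quartic form $\hat g(\theta)=q(\theta_0^2,\ldots,\theta_N^2)$ has no $\tau$-point of norm $1$.*

*Proof.* (i). We have $\partial_kg=2(Qt)_k\sin\theta_k$ and $\partial_k^2g=2(Qt)_k\cos\theta_k+2Q_{kk}\sin^2\theta_k$. If $|\sin\theta_k|\ge\tau^{1/4}$, then $(Qt)_k=O^*(\tau^{3/4})$. Otherwise, either $t_k\le\tau^{1/2}$, or $\cos\theta_k\le-1/2$ and the second derivative gives $(Qt)_k\le O^*(\tau^{1/2})$. In all cases $t_k(Qt)_k\le O^*(\tau^{1/2})$. Sum over $k$ and use (13), where $\kappa/\alpha(G)-1\ge1/(2N)$.

(ii). Suppose that $\theta$ is such a point. Put $t_k=\theta_k^2$ and $S=\{k:|\theta_k|\ge\tau^{1/4}\}$. Since $\partial_k\hat g=4\theta_k(Qt)_k$, we have $(Qt)_k=O^*(\tau^{3/4})$ on $S$. If $S$ contained an edge $kl$, then $v=e_k/\theta_k-e_l/\theta_l$ would give

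$$v^T\nabla^2\hat g\,v=-16\kappa+O^*(\tau^{1/4})<-\tau\|v\|^2 .$$

So $S\setminus\{0\}$ is independent, and $t_k=t_0/\kappa+O^*(\tau^{1/2})$ on this set. If $0\in S$, then the estimate of $(Qt)_0$ gives $t_0(1-|S\setminus\{0\}|/\kappa)=O^*(\tau^{1/2})$. Since $\kappa$ is a half-integer, $t_0=O^*(\tau^{1/2})$. The same bound holds if $0\notin S$. Thus $t=O^*(\tau^{1/2})$, which contradicts $\sum_kt_k=1$. □

### 5.2 An Exact Realization

We choose a centered rational configuration $x^*$ and rational weights $b_{ij}\ge0$, and set $d_{ij}=Kb_{ij}r^*_{ij}$. Starred quantities are evaluated at $x^*$. Every centered local minimum point of $\mathcal F$ is then a local minimum point of

$$\Phi(x)=\|x\|^2-2\sum_{i<j}b_{ij}r^*_{ij}r_{ij}.$$

The point $x^*$ is stationary if

$$x_i^*=\sum_jb_{ij}(x_i^*-x_j^*)\qquad\text{for all } i. \tag{14}$$

Put $\sigma_0=-1$ and $\sigma_k=1$ for $k\ge1$, and write

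$$q(t)=\sum_ka_kt_k^2-\sum_{k<l}g_{kl}(\sigma_kt_k-\sigma_lt_l)^2 .$$

Here $g_{0k}=1$, $g_{kl}=2\kappa$ for $kl\in E$, all other $g_{kl}$ vanish, and $a_k=Q_{kk}+\sum_lg_{kl}$ with $g_{lk}=g_{kl}$. Let $R$ be an integer such that $\epsilon=1/R$ is small. We use four kinds of points. All weights that are not specified are zero.

1. **Rotors.** For $k=0,\ldots,N$, rotor $k$ has an inner end at $(0,kR)$ and an outer end at $(2\sigma_k,kR)$. With $b_k=\epsilon a_k/2$, the weight between its ends is $(1-b_k)/2$. The weight between the inner ends of rotors $k$ and $l$ is $\epsilon g_{kl}$.

2. **Partners.** Rotor $k$ has a partner at $(\sigma_k(1-1/b_k),kR)$, joined to both of its ends with weight $b_k$. The horizontal component of (14) now holds at both ends.

3. **Supports.** Each end has its own support, at distance $R^3$ directly above or below it. Choose the side and the weight so that the vertical component of (14) holds at that end. This weight is $O^*(\epsilon^2)$.

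4. **Frame.** Let $v_1,v_2,v_3$ be rational points with zero sum, within $\epsilon$ of a standard triangle, and with $v_1-v_2$ a positive multiple of $e_1$. The three frame points are $m+R^4v_i$, where $m=O^*(R^3)$ makes $x^*$ centered.

At each partner and support, the part of (14) that remains to be balanced is $O^*(R^3)$. The three directions from the frame positively span the plane, and are $O^*(\epsilon)$-close to making equal angles. So non-negative rational weights of size $O^*(\epsilon)$ to the frame points enforce (14) there.

Now give the sides of the frame weight $1/3$. The residuals of (14) vanish outside the frame and are $O^*(\epsilon R^4)$ on it. Their sum is zero because $x^*$ is centered. Their total torque is zero because the pair forces are central. A non-degenerate triangle resolves every such load, so rational corrections of size $O^*(\epsilon)$ to its three weights enforce (14) everywhere. The entire construction takes polynomial time.

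Let $V_k$ move the two ends of rotor $k$ by $e_2$ and $-e_2$, and fix all other points. Then

$$\nabla^2\Phi(x^*)V_k=0. \tag{15}$$

Indeed, the vertical pairs contribute nothing, since $\Pi_{ij}e_2=0$ for them. The two contributions at the partner cancel. At each end, the coefficient is $1-(1-b_k)-b_k=0$.

We use coordinates $x=x(\theta,\nu)$ in which the outer and inner ends of rotor $k$ are

$$m_k\pm\sigma_k(1+\rho_k)(\cos\theta_k,\sin\theta_k),\qquad\theta_k\in[-\pi,\pi].$$

The vector $\nu$ collects the numbers $\rho_k$ and the displacements, from $x^*$, of the centers $m_k$ and of all non-rotor points. Thus $x(0,0)=x^*$.

**Lemma 7.** *We have $\Phi(x(\theta,0))=\Phi(x^*)+\epsilon(g(\theta)+e(\theta))$, where the derivatives of $e$ of order $j=0,1,2$ are $O^*(\epsilon\|\theta\|^{4-j})$.*

*Proof.* The term $\|x\|^2$ and the lengths of the rotors do not depend on $\theta$. Put $t_k=1-\cos\theta_k$.

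Let $r_\pm$ be the distances from partner $k$ to the ends of its rotor. Then $r_\pm^2-r_\pm^{*2}=\mp2t_k/b_k$ and $r_\pm^*=1/b_k\pm1$. Using $-2r^*r=(r-r^*)^2-r^2-r^{*2}$, we see that these two pairs contribute a constant plus

$$b_kt_k^2\sum_\pm\Big(\frac{2/b_k}{r_\pm+r^*_\pm}\Big)^2=\epsilon a_kt_k^2(1+O^*(\epsilon)).$$

Next, take a pair of weight $b$ that is vertical at $x^*$. Let $\xi$ and $\zeta>0$ be its horizontal and vertical extents. It contributes

$$-2br^*r=-2br^*\zeta-b\xi^2\frac{2r^*}{r+\zeta}.$$

The sum of the terms $-2br^*\zeta$ is affine in the heights of the ends. By (14), both ends of rotor $k$ have coefficient $-2kR$ in it, so this sum does not depend on $\theta$. Two inner ends thus contribute $-\epsilon g_{kl}(\sigma_kt_k-\sigma_lt_l)^2(1+O^*(\epsilon))$, and a support contributes $O^*(\epsilon^2)t_k^2$.

All error factors are smooth in $\theta$, and their first two derivatives obey the same bounds. Since $t_k$ vanishes to second order at $\theta_k=0$, the result follows. □

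**Lemma 8.** *Let $x$ be a local minimum point of $\Phi$. After an orthogonal map, $x=x(\theta,\nu)$ with*

$$\nu=O^*(\epsilon\|\theta\|^2),\qquad\nabla g(\theta)=O^*(\epsilon\|\theta\|^3),\qquad\nabla^2g(\theta)\succeq-O^*(\epsilon\|\theta\|^2)I .$$

*Proof. Step 1: the frame.* The point $x$ is a centered $0$-point of $\mathcal F$. At a frame point, the pairs that leave the frame contribute $O^*(\epsilon R^4)$ to the gradient. Removing them can only increase the Hessian. The coefficients $b_{ij}r^*_{ij}$ of the frame sides are $R^4(\sqrt2/3+O^*(\epsilon))$. By Lemma 1(i), replacing them by $R^4\sqrt2/3$ changes the Hessian by $O^*(\epsilon)$.

So the frame, centered and divided by $R^4$, is an $O^*(\epsilon)$-point of $T$ with $\lambda=1$. By Lemma 4, it is within $O^*(\epsilon)$ of an orthogonal image of $(v_1,v_2,v_3)$. Apply the orthogonal map that best aligns it with $(v_1,v_2,v_3)$.

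*Step 2: the size of $\nu$.* Partition the points into groups: the frame, the rotors, and singletons. Let $m_S$ be the centroid of a group $S$, and put

$$\Phi_0=\sum_S\Big(|S|\,\|m_S-m_S^*\|^2+\frac1{|S|}\sum_{i<j\in S}(r_{ij}-r^*_{ij})^2\Big),\qquad\Phi_1=\Phi-\Phi_0 .$$

The function $\Phi_0$ does not depend on $\theta$, and is minimal at $\nu=0$. Its gradient controls the displacements of the centroids and the errors in the lengths within each group. For the frame, this uses that it is nearly equilateral. By our alignment, these quantities control $\nu$. Hence

$$\|\nu\|=O^*(\|\nabla\Phi_0(x)\|)=O^*(\|\nabla\Phi_1(x)\|). \tag{16}$$

The function $\Phi_1$ is an affine function minus $2\sum b'_{ij}r^*_{ij}r_{ij}$, with all $b'_{ij}=O^*(\epsilon)$. Also $\nabla\Phi_1(x^*)=0$, so

$$\nabla_{x_i}\Phi_1(x)=-2\sum_jb'_{ij}r^*_{ij}(u_{ij}-u^*_{ij}).$$

Since $r^*_{ij}\|u_{ij}-u^*_{ij}\|\le4\|x-x^*\|$, this is $O^*(\epsilon(\|\theta\|+\|\nu\|))$. Now (16) gives $\nu=O^*(\epsilon)$.

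In the region $\|\nu\|\le1/2$, every pair with $b'_{ij}\ne0$ has $r_{ij}\ge r^*_{ij}/2\ge1$. Thus the derivatives of $\Phi_1$ of orders one to three are $O^*(\epsilon)$ there. By (15) and the invariance of $\Phi_0$, we have $\nabla^2\Phi_1(x^*)V_k=0$. Taylor's formula gives $\nabla\Phi_1(x)=O^*(\epsilon(\|\theta\|^2+\|\nu\|))$, and (16) improves to $\nu=O^*(\epsilon\|\theta\|^2)$.

*Step 3: the angles.* Put $\varphi(\theta,\nu)=\Phi_1(x(\theta,\nu))$. The point $\theta$ is a local minimum point of $\varphi(\cdot,\nu)$. By Step 2, the mixed derivative $\partial_\theta\partial_\nu\varphi$ vanishes at $(0,0)$. Therefore

$$\nabla_\theta\varphi(\theta,\nu)-\nabla_\theta\varphi(\theta,0)=O^*\big(\epsilon\|\nu\|(\|\theta\|+\|\nu\|)\big)=O^*(\epsilon^2\|\theta\|^3).$$

Similarly, the corresponding Hessians differ by $O^*(\epsilon\|\nu\|)=O^*(\epsilon^2\|\theta\|^2)$. Since $\varphi(\theta,0)=\Phi(x(\theta,0))$, Lemma 7 completes the proof. □

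**Theorem 3.** *There is an absolute constant $c$ for which the following task is NP-hard. Given dissimilarities $d_{ij}\in[0,1]$, specified by their rational squares, find a point in $\mathbb Q^{2K}$ within distance $K^{-c}$ of some local minimum point of $\mathcal F$ in the plane.*

*Proof.* Take any local minimum point for the instance above, center it, and apply Lemma 8. Put $t_k=1-\cos\theta_k$.

If $\alpha(G)<\kappa$, then Lemma 6(i) gives $\max_kt_k\le K^{C_1}\epsilon^{1/4}$ for an absolute constant $C_1$.

Suppose that $\alpha(G)>\kappa$. If $\theta=0$, then $\nu=0$ and the point is $x^*$. Take $\hat\theta=O^*(1)$ with $\hat g(\hat\theta)\le-1/2$. Since $g=\hat g/4+O^*(\|\theta\|^6)$, Lemma 7 shows that $\Phi(x(s\hat\theta,0))<\Phi(x^*)$ for all sufficiently small $s>0$. So $x^*$ is not a local minimum point, and $\theta\ne0$.

By Lemma 8 and the homogeneity of $\hat g$, the unit vector $\theta/\|\theta\|$ is an $O^*(\epsilon+\|\theta\|^2)$-point of $\hat g$. Lemma 6(ii) therefore gives $\max_kt_k\ge K^{-C_2}$ for an absolute constant $C_2$.

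The constants $C_1$ and $C_2$ do not depend on $\epsilon$. Choose $R=K^C$ with $C$ large. Up to $O^*(\epsilon)$, the number $\cos\theta_k$ is the cosine of the angle between the oriented rotor $k$ and the horizontal side of the frame. Hence any point within $\epsilon$ of a local minimum point determines $\max_kt_k$ up to $O^*(\epsilon)$, and so decides whether $\alpha(G)>\kappa$. Finally, all $d_{ij}$ are $O^*(R^4)$. Dividing them by a fixed power of $K$ gives the stated normalization. □

## 6 Conclusion

For Kruskal's stress with complete data and unit weights, the stages of local optimization have very different costs. Stationary points can be found greedily, and on the line so can local minima. In every dimension $n\ge2$, finding second-order points to a precision given in binary is PLS-complete, even for Euclidean data. In the plane, approximating any local minimum is NP-hard for general non-negative data. Thus no escape procedure, centralized or distributed, completes these later stages in polynomial time on all inputs, unless all of PLS is solvable in polynomial time or, respectively, P = NP.

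Both hardness results concern the worst case. The proof of Theorem 3 uses zero dissimilarities and an exact degeneracy. We have not proved that theorem for strictly positive or Euclidean data, or for $n\ge3$.

# A Appendix

We prove that Euclidean MDS belongs to PLS, in the sense that it reduces in polynomial time to a discrete local search problem. Let $P$ bound $K$, $1/\delta$, all $d_{ij}$ and all $1/d_{ij}$. The centered points with $\mathcal F(x)\le\mathcal F(0)+2$ lie in a ball of radius $O^*(1)$. Let $\mathcal B$ be the concentric ball whose radius is larger by one. The function $\mathcal F$ is $O^*(1)$-Lipschitz near $\mathcal B$.

Given a rational $x\in\mathcal B$, we either certify that it is a $\delta$-point, or lower $\mathcal F$ by at least $P^{-C}$ for an absolute constant $C$. There are two cases.

1. Suppose that $r_{ij}\le d_{ij}/(4K)$ for some pair. As in the escape procedure of [12], try two opposite moves: replace $x_i$ by $x_i\pm te_1$, with $t=d_{ij}/K$. By the convexity of the norm, the average change in $\mathcal F$ is at most
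$$(K-1)t^2-2d_{ij}(t-r_{ij})\le-\frac{d_{ij}^2}{2K}.$$

2. Otherwise, the first three derivatives of $\mathcal F$ are $O^*(1)$ within distance $1/(16P^2)$ of $x$. Compute the gradient and the Hessian to accuracy $\delta/10$. This either certifies a $\delta$-point, or gives a unit direction $v$ along which the first or the second derivative is at most $-\delta/2$. By Taylor's formula, for a small $t$, one of the points $x\pm tv$ lowers $\mathcal F$ by at least $\delta t^2/8$.

The feasible solutions of the discrete problem are the points of $\mathcal B$ on a grid of mesh $P^{-C'}$, and their cost is $\mathcal F$ computed to accuracy $P^{-C'}$. If the cost of $x$ exceeds $\mathcal F(0)+1$, its neighbor is $0$. Otherwise, it has no neighbor if it is certified, and in the remaining case its neighbor is the improved point, centered and rounded to the grid. For a large enough absolute constant $C'$, every uncertified point has a neighbor of strictly lower cost. So every local optimum is a $\delta$-point. Each step takes polynomial time, and a run starting from $0$ has $O^*(1)$ steps. □
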